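# Optimal adaptive sampling with tensor leverage scores for exact low-tubal-rank tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor completion asks for an entire tensor when only some of its entries can be read. Chen, Jiang, Hu, Yu and Ng showed that tubal nuclear norm minimization recovers any $n\times n\times n$ tensor of tubal-rank $r$ from $O(rn^2\log^2 n)$ entries drawn according to its tensor leverage scores. We reduce this number to $O(rn^2\sqrt{\log n})$. The scores, the convex program and the success probability are the same, but later samples may depend on earlier observed values. For size $n_1\times n_2\times n_3$, our bound contains no logarithm of $n_3$, and it contains no logarithm at all when $n_1$ and $n_2$ are sufficiently unbalanced. The square root is sharp. If $n$ is a power of two, $r\le n/\log n$, and upper bounds on the scores are supplied, then every method needs $\Omega(rn^2\sqrt{\log n})$ entries, and every method that fixes its samples in advance needs $\Omega(rn^2\log n)$.

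**Keywords:** Tensor completion; Adaptive sampling; Leverage scores; Tensor singular value decomposition; Lower bounds

## 1. Introduction

A low-rank array can often be reconstructed from a small fraction of its entries, and the basic question is how small this fraction can be. For a matrix $\mathbf M$ observed on an index set $\Omega$, the standard method is

$$\min_{\mathbf X}\ \|\mathbf X\|_*\quad\text{s.t. }\mathcal P_\Omega(\mathbf X)=\mathcal P_\Omega(\mathbf M),\tag{1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. The line of work begun by Candès and Recht [2] showed that $O(\mu nr\log^2n)$ uniform samples suffice for a $\mu$-incoherent $n\times n$ matrix of rank $r$ [4]. Recently, Hariri [5] and Yan et al. [6] reached $O(\mu nr\log n)$, matching the lower bound of Candès and Tao [3] for uniform sampling. Chen, Bhojanapalli, Sanghavi and Ward [7] dispensed with incoherence by drawing $O(nr\log^2n)$ entries according to leverage scores. Krishnamurthy and Singh [8] let the samples depend on the observed values and obtained $O(\mu nr\log^2r)$.

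For third-order tensors, the tensor singular value decomposition (t-SVD) [9] leads to the tubal nuclear norm (TNN) program

$$\min_{\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}}\ \|\mathcal X\|_{\rm TNN}\quad\text{s.t. }\mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal M).\tag{2}$$

Zhang and Aeron [10] analyzed (2) for incoherent tensors, and Song, Ng and Zhang [11] gave bounds in terms of the multi-rank. Liu et al. [12] sampled whole tubes adaptively. Su et al. [13] showed that $O(\mu r\log(nrn_3))$ whole horizontal and lateral slices suffice when every Fourier slice is $\mu$-incoherent. Coherent tensors were studied by Wang, Jin and Li [14] and by Chen, Jiang, Hu, Yu and Ng [1], which is the work closest to ours. By [1, Theorem 1], independent sampling according to tensor leverage scores makes (2) exact with probability at least $1-5(n_1+n_2)^{-10}$, at an expected cost of

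$$O\big(rn_3\max\{n_1,n_2\}\log^2((n_1+n_2)n_3)\big)\tag{3}$$

entries.

In view of [5,6], one might expect a single logarithm to be the limit. We show that the same scores allow one to go below it. Our contributions are the following.

- We give a two-phase sampling rule that makes (2) exact with $O\big(rn_3(n_1+n_2+\sqrt{n_1n_2\log(n_1+n_2)})\big)$ entries in expectation. It applies to every tensor, and upper bounds on the scores are enough.
- For $n\times n\times n_3$ tensors with uniformly bounded scores and $n_3$ a power of two, we determine the optimal number of entries up to a constant factor, for every tubal-rank.
- We prove that rules which ignore the observed values need a full logarithm. The change of sampling model is therefore necessary for our rate.

Tensor leverage scores are averages over frequencies, so a single Fourier slice may be very coherent. Reading a whole slice of the tensor for each newly found direction, as [8] does with columns, can then cost the entire tensor. We instead grow a block Hankel table, paying $O(n_1+n_2)$ entries per unit of rank.

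This table comes from realization theory and the Berlekamp–Massey algorithm [15,16]. Alternating it with a search for counterexamples follows the learning algorithms of Angluin [17] and Beimel et al. [18]. Our additions are a leverage-weighted error bound for all models of too small a rank (Lemma 3), and a randomized descent that turns one counterexample into a large gain in rank.

Sect. 2 fixes notation, Sect. 3 states and proves the results, and Sect. 4 discusses their limits. The appendices contain the quoted tools and the proofs of the lemmas.

## 2. Notations and preliminaries

Calligraphic letters denote real tensors of size $n_1\times n_2\times n_3$, and bold letters denote matrices and vectors. The symbols $C,c$ denote positive universal constants that may change between occurrences. The third index runs over $0,\dots,n_3-1$. We extend each tube periodically by writing $M_{ij}(u)=\mathcal M_{i,j,\,u\bmod n_3}$. The inner product $\langle\cdot,\cdot\rangle$ is the entrywise one.

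**Definition 1** (Fourier slices and ranks). Let $\omega=e^{2\pi\mathrm i/n_3}$ and $\widehat{\mathcal M}^{(k)}=\sum_{u=0}^{n_3-1}\omega^{-ku}\mathcal M(:,:,u)$. Let $\mathbf U_k\boldsymbol\Sigma_k\mathbf V_k^*$ be a compact SVD of $\widehat{\mathcal M}^{(k)}$, of rank $r_k$. The *tubal-rank* is $r=\max_kr_k$, and the *total rank* is $R=\sum_kr_k\le rn_3$.

**Definition 2** (Norms [10]). We set $\|\mathcal X\|_{\rm TNN}=\sum_k\|\widehat{\mathcal X}^{(k)}\|_*$ and $\|\mathcal X\|=\max_k\|\widehat{\mathcal X}^{(k)}\|$.

Parseval's identity gives $n_3|\langle\mathcal X,\mathcal Y\rangle|\le\|\mathcal X\|\,\|\mathcal Y\|_{\rm TNN}$.

**Definition 3** (Sampling rules). An *adaptive* rule reads entries one at a time, and chooses each location using its own randomness and the values already seen. A *non-adaptive* rule draws the whole set $\Omega$, from any distribution, before seeing a value. The cost of a rule is the number of distinct entries read.

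## 3. Main results

**Definition 4** (Tensor leverage scores). The unnormalized scores of $\mathcal M$ are

$$\alpha_i=\sum_k\|\mathbf U_k^*\mathbf e_i\|_2^2,\qquad\beta_j=\sum_k\|\mathbf V_k^*\mathbf e_j\|_2^2 .$$

*Score bounds* are numbers $\bar\alpha_i\ge\alpha_i$ and $\bar\beta_j\ge\beta_j$. Their *mass* is $S=(\sum_i\bar\alpha_i\sum_j\bar\beta_j)^{1/2}$. Thus $S\ge R$, and we always assume $S\ge1$.

The normalized scores $\mu_i,\nu_j$ of [1, Definition 13] give the score bounds $\bar\alpha_i=\mu_irn_3/n_1$ and $\bar\beta_j=\nu_jrn_3/n_2$, of mass $S=rn_3$. Indeed, these are the sums above after each $\mathbf U_k$ and $\mathbf V_k$ has been extended to $r$ orthonormal columns.

**Theorem 1.** *Let $0<\delta\le1/2$ and $\Lambda=\log((n_1+n_2)/\delta)$. There is an adaptive rule with the following property. For every $\mathcal M\in\mathbb R^{n_1\times n_2\times n_3}$, given only $\delta$ and score bounds of mass $S$, it reads a set $\Omega$ with*

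$$\mathbb E|\Omega|\le C\Big(n_3+S\big(n_1+n_2+\sqrt{n_1n_2\Lambda}\big)\Big),$$

*and $\mathcal M$ is the unique minimizer of (2) with probability at least $1-\delta$.*

*In particular, given the scores $\mu_i,\nu_j$ of [1], the rule succeeds with probability at least $1-(n_1+n_2)^{-10}$ at a cost of*

$$\mathbb E|\Omega|\le C\,rn_3\Big(n_1+n_2+\sqrt{n_1n_2\log(n_1+n_2)}\Big).\tag{4}$$

**Remark 1.** For cubes, (4) improves (3) by a factor of order $\log^{3/2}n$. If $\max\{n_1,n_2\}\ge\min\{n_1,n_2\}\log(n_1+n_2)$, then (4) is within a constant factor of the number $r(n_1+n_2-r)n_3$ of degrees of freedom.

To state the lower bounds, let $\mathfrak K(n,n_3,r)$ be the class of $n\times n\times n_3$ tensors with tubal-rank at most $r$ and all $\alpha_i,\beta_j\le3rn_3/n$. Consider rules that, combined with an arbitrary reconstruction method, recover each member of the class with probability at least $2/3$. Let $Q_{\rm ad}$ and $Q_{\rm na}$ be the infima of the worst-case expected cost over adaptive and non-adaptive rules of this kind.

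**Theorem 2.** *Let $n\ge2$ and $1\le r\le n$, let $n_3\ge1$ be a power of two, and put $N=rn_3$.*

*(i) Up to universal constant factors,*

$$Q_{\rm ad}\asymp\min\big\{n^2n_3,\ \ nN\sqrt{\log n},\ \ nN+N^2\log n\big\}.$$

*(ii) If $N\log n\ge n$, then $Q_{\rm na}\ge c\min\{n^2n_3,\ nN\log n\}$.*

**Remark 2.** For $n_3=n$ and $r\le n/\log n$, this gives $Q_{\rm ad}\asymp rn^2\sqrt{\log n}$ and $Q_{\rm na}\ge c\,rn^2\log n$. So Theorem 1 is optimal on this class, and no non-adaptive rule can match it.

### 3.1. Proof of Theorem 1

The first phase identifies the tensor. The second adds entries that make it the unique solution of (2).

**Proposition 1.** *For every integer $L\ge1$, Algorithm 1 below stops almost surely and returns $\mathcal M$ with probability at least $1-\delta$. Its expected cost is at most*

$$C(n_1+n_2)S+n_1n_2(L-1)+C\,\frac{S^2}{L}\log\frac{2+S/L}{\delta}.$$

**Proposition 2.** *Let $\ell=\log(2\min\{n_1,n_2\})$. Every tensor $\mathcal M$ of total rank $R$ has an index set $\Omega^\star(\mathcal M)$ of size at most*

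$$C\big((n_1+n_2)R+n_3+\sqrt{n_1n_2R\ell}\big)$$

*such that $\mathcal M$ is the unique minimizer of (2) for every $\Omega\supseteq\Omega^\star(\mathcal M)$.*

Run Algorithm 1 with $L=\lceil S\sqrt{\Lambda/(n_1n_2)}\rceil$, and let $\Omega_1$ be the set it reads. Since $S/L\le\sqrt{n_1n_2}$, the logarithm in Proposition 1 is at most $2\Lambda$. Treating $L=1$ and $L>1$ separately gives

$$\mathbb E|\Omega_1|\le C\Big((n_1+n_2)S+\min\big\{S\sqrt{n_1n_2\Lambda},\ S^2\Lambda\big\}\Big).\tag{5}$$

Let $\mathcal X$ be the output. If its total rank is at most $S$, read $\Omega_2=\Omega^\star(\mathcal X)$. Otherwise put $\Omega_2=\emptyset$. As $\ell\le\Lambda$ and $S\ge1$, the set $\Omega=\Omega_1\cup\Omega_2$ has the claimed expected size. With probability at least $1-\delta$ we have $\mathcal X=\mathcal M$, and then $\Omega\supseteq\Omega^\star(\mathcal M)$. This proves Theorem 1. $\square$

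### 3.2. The first phase

Let $\kappa\in\mathbb Z_{\ge0}^{n_1}$ and $\lambda\in\mathbb Z_{\ge0}^{n_2}$, with coordinate sums $|\kappa|$ and $|\lambda|$. The *table* $\mathbf H(\kappa,\lambda)$ has rows $(i,s)$ with $0\le s<\kappa_i$, columns $(j,t)$ with $0\le t<\lambda_j$, and entries $M_{ij}(s+t)$. We write $\rho$ for its rank.

The table is *closed* if raising any single coordinate of $\kappa$ or $\lambda$ by one leaves its rank unchanged. This can be checked from the values $M_{ij}(u)$ with $u<\kappa_i+\lambda_j$.

**Lemma 1.** *Every table has $\rho\le R$. If the table is closed, then the values just listed yield row vectors $\mathbf o_i$, column vectors $\mathbf c_j$ and a $\rho\times\rho$ matrix $\mathbf A$ such that*

$$X_{ij}(u):=\mathbf o_i\mathbf A^u\mathbf c_j$$

*equals $M_{ij}(u)$ whenever $0\le u<\kappa_i+\lambda_j$.*

We call $X$ the *model*. It need not be periodic in $u$. A triple $(i,j,u)$ with $u\ge0$ is *wrong* if $X_{ij}(u)\ne M_{ij}(u)$. The *delay* of the tube $(i,j)$ is the least $d\ge1$ for which $(i,j,\kappa_i+\lambda_j+d-1)$ is wrong. It is infinite if there is no such $d$.

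The *extension* at a tube $(i,j)$ of finite delay $d$ raises both $\kappa_i$ and $\lambda_j$ by $m=\lceil3d/4\rceil\le d$. Its *border* consists of the positions of the extended table that lie in a new row and an old column, or in an old row and a new column. A position is wrong if the triple it represents is wrong.

**Lemma 2.** *Let the table be closed. Suppose a tube has finite delay $d$ and its border has $w$ wrong positions. Then:*

*(a) $d\le2R$;*

*(b) every wrong border position belongs to a tube of delay less than $3d/4$;*

*(c) the extended table has rank at least $\rho+d/2-w$.*

A *probe* draws $i$ with probability proportional to $\bar\alpha_i$, $j$ with probability proportional to $\bar\beta_j$, and $s,t$ uniformly from $\{0,\dots,n_3-1\}$, all independently. It then tests whether $(i,j,s+t)$ is wrong.

**Lemma 3.** *For any model of dimension $\rho$, a probe is wrong with probability at least $(R-\rho)/S^2$.*

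---

**Algorithm 1.** Leveraged growth of a Hankel table.

**Input:** score bounds, $L$, $\delta$. Set $\kappa=0$, $\lambda=0$ and $P=\lceil4S^2\log(2/\delta)/L\rceil$.

**Step 1 (close).** Read $M_{ij}(u)$ for all $i,j$ and $0\le u<\kappa_i+\lambda_j+L-1$. If the table is not closed, raise by one a coordinate that increases its rank, and repeat Step 1. Otherwise compute the model $X$.

**Step 2 (screen).** If some delay is less than $L$, perform the extension at a tube of smallest delay and go to Step 1.

**Step 3 (probe).** Draw up to $P$ probes, stopping at the first wrong one. If none is wrong, **return** the tensor with entries $X_{ij}(u)$, $0\le u<n_3$. Otherwise visit the tube of the wrong probe.

**Step 4 (descend).** Read the visited tube from $u=\kappa_i+\lambda_j$ onward to find its delay $d$. Then repeat the following *trial*.

- (a) With probability $1/((n_1+n_2)d)$, read the whole extended table. If it has been read and its rank is at least $\rho+d/4$, perform the extension and go to Step 1.
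- (b) If the border is nonempty, read one uniformly random border position. If it is wrong, visit its tube and restart Step 4.

---

**Proof of Proposition 1.**

*Size of the table.* The delays less than $L$ are visible from the entries read in Step 1. At a tube of smallest delay $d$, Lemma 2(b) gives $w=0$, so the extension gains at least $d/2$ in rank. Hence every update raises $|\kappa|$ and $|\lambda|$ by at most four times its gain in rank, and

$$|\kappa|,|\lambda|\le4\rho\le4R\tag{6}$$

throughout. Since $\kappa$ and $\lambda$ only grow, all executions of Step 1 together read at most $4(n_1+n_2)R+n_1n_2(L-1)$ distinct entries.

*Probes and correctness.* Suppose Step 3 is entered with a model that has a wrong triple. All delays are then at least $L$. Lemma 2 at a tube of smallest delay, together with Lemma 1, gives $R-\rho\ge L/2$. So the *level*

$$h=\lfloor4(R-\rho)/L\rfloor$$

lies in $[1,4R/L]$. A completed descent raises $\rho$ by at least $L/4$, so each level occurs at most once.

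At level $h$, each probe is wrong with probability at least $hL/(4S^2)$, by Lemma 3. Conditionally on the past, all $P$ probes miss with probability at most $(\delta/2)^h$, and the expected number of probes is at most $4S^2/(hL)$. The probability of an incorrect output is therefore at most $\sum_{h\ge1}(\delta/2)^h\le\delta$.

Step 3 is entered with a correct model at most once. Thus the expected number of probes is at most

$$P+\sum_{1\le h\le4R/L}\frac{4S^2}{hL}\le1+C\,\frac{S^2}{L}\log\frac{2+S/L}{\delta}.$$

*Descents.* Reading an extended table requires at most $(n_1+n_2)d$ new entries. So each trial costs at most two entries in conditional expectation. Call a trial *good* if its tube has $w\le d/4$, and *bad* otherwise.

By Lemma 2(c), a good trial raises $\rho$ by at least $d/4$ with probability at least $1/((n_1+n_2)d)$. Its conditional expected gain is thus at least $1/(4(n_1+n_2))$. The total gain over the whole run is at most $R$. Hence the expected number of good trials is at most $4(n_1+n_2)R$.

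By (6), a border has at most $8dR$ positions. A bad trial therefore ends the current visit with probability at least $1/(32R)$. So a visit contains at most $32R$ bad trials in expectation, and finding its delay costs at most $2R$ entries.

The model does not change during a descent. The delays visited lie in $[L,2R]$, and each is less than $3/4$ of the previous one. A descent thus has at most $1+\log_{4/3}(2R/L)$ visits, and there are at most $4R/L$ descents. Bad trials and delay searches together cost at most $C(R^2/L)\log(2+R/L)$ in expectation.

The expected number of trials is finite, so the algorithm stops almost surely. Adding the costs and using $R\le S$ completes the proof. $\square$

### 3.3. The second phase

Proposition 2 is trivial for $\mathcal M=0$, so assume $R\ge1$. Let $\mathcal E$ be the tensor with Fourier slices $\mathbf U_k\mathbf V_k^*$, which is real by conjugate symmetry. Let $\mathcal P_{T^\perp}$ be the orthogonal projection that acts on Fourier slices by

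$$\widehat{\mathcal Z}^{(k)}\mapsto(\mathbf I-\mathbf U_k\mathbf U_k^*)\,\widehat{\mathcal Z}^{(k)}\,(\mathbf I-\mathbf V_k\mathbf V_k^*).$$

Let $T$ be its kernel and $\mathcal P_T$ the projection onto $T$. Then $\mathcal E\in T$ and $\dim T\le(n_1+n_2)R$. Put

$$D=2(n_1+n_2)R+n_3+\sqrt{n_1n_2R\ell}.$$

**Lemma 4.** *There is a tensor $\mathcal Y$ with at most $CD$ nonzero entries such that $\mathcal P_T(\mathcal Y)=\mathcal E$ and $\|\mathcal Y-\mathcal E\|\le1/2$.*

**Proof of Proposition 2.** Let $\Omega^\star$ consist of the support of $\mathcal Y$ and $\dim T$ further entries whose values determine an element of $T$. Let $\mathcal Z\ne0$ vanish on $\Omega^\star$. Then $\mathcal P_{T^\perp}(\mathcal Z)\ne0$ and $\langle\mathcal Y,\mathcal Z\rangle=0$. The subgradient inequality for the nuclear norm, summed over the Fourier slices, gives

$$\begin{aligned}\|\mathcal M+\mathcal Z\|_{\rm TNN}-\|\mathcal M\|_{\rm TNN}&\ge n_3\langle\mathcal E,\mathcal Z\rangle+\|\mathcal P_{T^\perp}(\mathcal Z)\|_{\rm TNN}\\&=n_3\langle\mathcal E-\mathcal Y,\mathcal P_{T^\perp}(\mathcal Z)\rangle+\|\mathcal P_{T^\perp}(\mathcal Z)\|_{\rm TNN}\\&\ge\tfrac12\|\mathcal P_{T^\perp}(\mathcal Z)\|_{\rm TNN}>0.\qquad\square\end{aligned}$$

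### 3.4. Proof of Theorem 2

The upper bound in (i) follows from (5) with $S=3N$ and $\delta=1/3$, or from reading every entry. We turn to the lower bounds and write $\mathfrak K=\mathfrak K(n,n_3,r)$.

*Counting parameters.* Split $\{1,\dots,n\}$ into $r$ groups of sizes between $n/(2r)$ and $2n/r$, with indicator matrix $\mathbf W\in\{0,1\}^{n\times r}$. Consider the tensor with frontal slices $(\mathbf 1_{u=0}\mathbf W+\boldsymbol\Xi_u)\mathbf W^\top$, where the $nN$ entries of the matrices $\boldsymbol\Xi_u$ are independent and uniform on $[-\varepsilon,\varepsilon]$.

For $\varepsilon=0$, every Fourier slice is $\mathbf W\mathbf W^\top$ and the scores are at most $2N/n$. For small $\varepsilon>0$ the slices keep rank $r$, so the tensor lies in $\mathfrak K$ by continuity. Each entry read reveals one of the $nN$ variables. If any variable remains unread, the output is almost surely incorrect. Hence

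$$Q_{\rm na}\ge Q_{\rm ad}\ge\tfrac23nN.\tag{7}$$

This settles bounded $n$, and it settles (i) when $N\log n<n$. From now on $n$ is large and $n/N\le\log n$. All $o(1)$ terms below are uniform in $r$ and $n_3$.

*A random tensor.* We hide small blocks of Dirac combs, the extremal signals of the discrete uncertainty principle [19]. Put $y=\max\{n/N,\sqrt{\log n}\}$ for (i) and $y=\log n$ for (ii). Let $m=\lceil2y\rceil\le3\log n$, and let $f$ be the largest power of two not exceeding $\min\{n_3,Ny/n\}$. Then $f$ divides $n_3$ and $2f/m\le N/n$.

A *label* $\gamma$ consists of

- a residue $v$ modulo $n_3/f$;
- pairs $(i_a,s_a)$, $1\le a\le m$, with distinct indices $i_a\in\{1,\dots,n\}$ and $s_a\in\{0,\dots,f-1\}$;
- pairs $(j_b,t_b)$, $1\le b\le m$, of the same kind.

Let $\Gamma$ be the set of labels, and let $\psi_v(u)=\mathbf 1_{f\mid u}\cos(2\pi vu/n_3)$. The *component* of $\gamma$ has entries

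$$\theta_{\gamma,b}\,\psi_v(u-s_a-t_b)\quad\text{at }(i_a,j_b,u),$$

and is zero elsewhere. The weights $\theta_{\gamma,b}$ are independent and uniform on $[1,3/2]$. Make each label *active* independently with probability $\tau/|\Gamma|$, where $\tau=n^{1/4}$. Let $\mathcal M$ be the sum of the active components.

*Membership in $\mathfrak K$.* The $k$-th Fourier slice of a component vanishes unless $k\equiv\pm v\pmod{n_3/f}$, which leaves at most $2f$ frequencies. At those frequencies it has rank one, and its singular vectors have squared entries of modulus at most $9/(4m)$.

The probability that two active labels share an index $i$ or an index $j$ is at most $\tau^2m^2/n=o(1)$. If no two do, the components occupy disjoint blocks, and every score is at most $2f\cdot9/(4m)\le3N/n$.

For a fixed residue $k$, the number of active labels with $v\equiv\pm k$ is a sum of independent Bernoulli variables. Its mean is at most $\eta=2\tau f/n_3\le\tau mr/n$. So the tubal-rank exceeds $r$ with probability at most

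$$\frac{n_3}{f}\cdot\frac{\eta^{r+1}}{(r+1)!}\le2\tau\Big(\frac{e\tau m}{n}\Big)^r=o(1).$$

Thus $\mathcal M\in\mathfrak K$ with probability $1-o(1)$.

*Small sets miss many labels.* Put $m'=m$ for (i) and $m'=1$ for (ii), and let

$$p=\frac{\log n}{10mm'}\le\frac1{20},\qquad q=pn^2f.$$

Fix $\Omega$ with $|\Omega|\le q$. Set $\phi((i,s),(j,t))=1$ if $\Omega$ contains no $(i,j,u)$ with $u\equiv s+t\pmod f$, and $\phi=0$ otherwise. The mean of $\phi$ is at least $1-p$. Call a label *hidden* if $\phi((i_a,s_a),(j_b,t_b))=1$ for all $a\le m$ and $b\le m'$.

Let $\xi_a,\zeta_b,\zeta$ be independent uniform pairs. Two applications of Jensen's inequality, as in the Kővári–Sós–Turán argument [20], give

$$\mathbb E\prod_{a\le m,\,b\le m'}\phi(\xi_a,\zeta_b)\ge\Big(\mathbb E\prod_{a\le m}\phi(\xi_a,\zeta)\Big)^{m'}\ge(1-p)^{mm'}\ge n^{-1/5}.$$

A repeated index among the $i_a$ or among the $j_b$ has probability at most $m^2/n$. Hence at least a fraction $n^{-1/5}/2$ of $\Gamma$ is hidden.

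*Failure within $q$ reads.* Consider a rule stopped after at most $q$ reads, and fix its internal randomness. In (ii), the set of hidden labels is then fixed in advance.

In (i), whenever $(i,j,u)$ is read, reveal the activity and weights of every label that has $i=i_a$, $j=j_b$ and $u\equiv s_a+t_b\pmod f$ for some $a,b$. This information determines the value read. The labels never revealed are exactly the hidden ones. Conditionally on everything revealed, they remain independent with their original law.

In both cases, some hidden label is active with probability at least $1-\exp(-n^{1/20}/2)$. If $\gamma$ is hidden and active, changing $\theta_{\gamma,1}$ changes $\mathcal M$, because $\psi_v(0)=1$, but changes no observed value. By Fubini's theorem, the output is almost surely incorrect on this event. So the stopped rule succeeds with probability $o(1)$.

On the other hand, suppose a valid rule had worst-case expected cost at most $q/6$. By Markov's inequality, it would recover every member of $\mathfrak K$ within $q$ reads with probability at least $1/2$. This is a contradiction, so the cost is at least $q/6$.

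Finally, $f\ge\frac12\min\{n_3,Ny/n\}$ and $m\le3y$. In (ii) this gives $q\ge c\min\{n^2n_3,nN\log n\}$. In (i) it gives $q\ge c\min\{n^2n_3,nN\sqrt{\log n}\}$ when $y=\sqrt{\log n}$, and $q\ge cN^2\log n$ when $y=n/N$. Together with (7), this proves Theorem 2. $\square$

**Remark 3.** For even $n\ge4$ and $r\ge2$, the lower bounds persist when every score is known within a factor of $10$. Put $n'=n/2$ and $r'=\lfloor r/2\rfloor$, and take $\mathbf W$ for these parameters. Map $\mathcal M\in\mathfrak K(n',n_3,r')$ to the tensor with frontal slices

$$\mathcal M(:,:,u)\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\mathbf 1_{u=0}\,\mathbf W\mathbf W^\top\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

In every Fourier slice, the two terms have orthogonal column spaces and orthogonal row spaces. All scores therefore lie between $\frac14$ and $\frac52$ times $r'n_3/n'$. Each entry of the new tensor reveals just one entry of $\mathcal M$.

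## 4. Concluding remarks

When sampling may respond to observed values, tensor leverage scores allow exact completion of an $n\times n\times n$ tensor of tubal-rank $r$ from $O(rn^2\sqrt{\log n})$ entries. Theorem 2 shows that this order is optimal in the worst case, and that it cannot be reached without adaptivity.

The results concern noiseless data and exact arithmetic, and the first phase is sequential. That phase already outputs the tensor, so the second is needed only to make (2) exact as well. The lower bounds assume that $n_3$ is a power of two, and that the scores are known through upper bounds or within a constant factor. We do not know whether $\sqrt{\log n}$ can be removed for prime $n_3$, or when $\alpha_i$ and $\beta_j$ are known exactly.

## Appendix A. Gaussian tools

The proof of Lemma 4 uses three published results. Here $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$.

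**Theorem 3** (Bandeira and van Handel [21, Theorem 3.1]). *If an $n_1\times n_2$ matrix $\mathbf G$ has independent $N(0,\sigma_{ij}^2)$ entries, then*

$$\mathbb E\|\mathbf G\|\le C\Big(\max_i\big(\textstyle\sum_j\sigma_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\sigma_{ij}^2\big)^{1/2}+\max_{i,j}\sigma_{ij}\sqrt{\log\min\{n_1,n_2\}}\Big).$$

**Theorem 4** (Royen [22]). *Closed symmetric convex sets $K,K'\subseteq\mathbb R^d$ satisfy $\gamma_d(K\cap K')\ge\gamma_d(K)\gamma_d(K')$.*

**Theorem 5** (Reis and Rothvoss [23, Theorem 6], special case). *Let $K\subseteq\mathbb R^d$ be symmetric and convex with $\gamma_d(K)\ge e^{-d}$, and let $F$ be a subspace of dimension at least $d/2$. Then some $\mathbf g\in CK\cap F\cap[-1,1]^d$ has at least $d/4$ coordinates in $\{-1,1\}$.*

## Appendix B. Proofs of the technical lemmas

### B.1. Proof of Lemma 1

Let $\mathbf B$ be the table with all $\kappa_i=\lambda_j=n_3$, and put $\mathbf f_k=n_3^{-1/2}(\omega^{ks})_{s=0}^{n_3-1}$. Fourier inversion gives

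$$\mathbf B=\sum_k(\mathbf U_k\otimes\mathbf f_k)\,\boldsymbol\Sigma_k\,(\mathbf V_k\otimes\overline{\mathbf f_k})^*.\tag{8}$$

The $\mathbf f_k$ are orthonormal, so (8) is a compact SVD of rank $R$. By periodicity, every table is obtained from $\mathbf B$ by selecting and repeating rows and columns. Hence $\rho\le R$.

Now let $\mathbf H$ be closed. If $\rho=0$, closedness forces all the listed values to vanish, and we take $X=0$. Otherwise write a rank factorization $\mathbf H=\mathbf O\mathbf C$, where $\mathbf O$ has rows $\mathbf o_{i,s}$ and $\mathbf C$ has columns $\mathbf c_{j,t}$. Closedness provides further vectors $\mathbf o_{i,\kappa_i}$ and $\mathbf c_{j,\lambda_j}$ such that

$$\mathbf o_{i,s}\mathbf c_{j,t}=M_{ij}(s+t)\quad\text{for }s\le\kappa_i,\ t\le\lambda_j,\ (s,t)\ne(\kappa_i,\lambda_j).\tag{9}$$

Let $\mathbf O_+$ have rows $\mathbf o_{i,s+1}$ for $s<\kappa_i$, and let $\mathbf C_+$ have columns $\mathbf c_{j,t+1}$ for $t<\lambda_j$. By (9), $\mathbf O_+\mathbf C=\mathbf O\mathbf C_+$. The pseudo-inverses satisfy $\mathbf O^\dagger\mathbf O=\mathbf C\mathbf C^\dagger=\mathbf I$, so

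$$\mathbf A:=\mathbf O^\dagger\mathbf O_+=\mathbf C_+\mathbf C^\dagger,\qquad\mathbf O\mathbf A=\mathbf O_+,\qquad\mathbf A\mathbf C=\mathbf C_+ .$$

Thus $\mathbf o_{i,s}=\mathbf o_{i,0}\mathbf A^s$ and $\mathbf c_{j,t}=\mathbf A^t\mathbf c_{j,0}$. Every $u<\kappa_i+\lambda_j$ is a sum $s+t$ allowed in (9). So $\mathbf o_i=\mathbf o_{i,0}$ and $\mathbf c_j=\mathbf c_{j,0}$ have the required property. $\square$

### B.2. Proof of Lemma 2

Let the tube be $(i,j)$.

(a) The sequence $M_{ij}$ is a combination of at most $R$ exponentials. By the Cayley–Hamilton theorem, $X_{ij}$ obeys a monic linear recurrence of order $\rho\le R$. Their difference therefore obeys one of order at most $2R$. It is not identically zero, so one of its first $2R$ terms is nonzero. Hence $d\le2R$.

(b) A position in a new row and an old column $(j',t)$ represents a triple $(i,j',u)$ with $u\le\kappa_i+\lambda_{j'}+m-2$. If it is wrong, the tube $(i,j')$ has delay at most $m-1<3d/4$. The other half of the border is symmetric.

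(c) Fill the extended table with the values of $X$. This matrix has rank at most $\rho$, and its old block is $\mathbf H$, of rank $\rho$. So its new rows are combinations of its old rows.

Now replace the block of new rows and new columns by its true values. Subtracting the same combinations of old rows leaves

$$\begin{pmatrix}\mathbf H&*\\\mathbf 0&\mathbf F\end{pmatrix},\qquad\mathbf F_{st}=(M_{ij}-X_{ij})(\kappa_i+\lambda_j+s+t),\quad0\le s,t<m.$$

Here $\mathbf F_{st}=0$ for $s+t<d-1$, and $\mathbf F_{st}\ne0$ for $s+t=d-1$. The submatrix with $d-m\le s,t<m$ is therefore anti-triangular and invertible, of order $2m-d\ge d/2$. So the rank is at least $\rho+d/2$. Correcting the $w$ wrong border positions lowers it by at most $w$. $\square$

### B.3. Proof of Lemma 3

We may assume $R\ge1$. Write (8) as $\mathbf B=\mathbf U\boldsymbol\Sigma\mathbf V^*$. Row $(i,s)$ of $\mathbf U$ has squared norm $\alpha_i/n_3$, and row $(j,t)$ of $\mathbf V$ has squared norm $\beta_j/n_3$.

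We use volume sampling [24] as a device of proof. Independently draw $R$-element sets $I$ and $J$ of rows of $\mathbf U$ and $\mathbf V$, with probabilities $|\det\mathbf U_I|^2$ and $|\det\mathbf V_J|^2$. By the Cauchy–Binet formula these are probability distributions, and a row $\mathbf x$ of $\mathbf U$ is omitted with probability $\det(\mathbf I-\mathbf x^*\mathbf x)=1-\|\mathbf x\|_2^2$. The same holds for $\mathbf V$. So the position $((i,s),(j,t))$ lies in $I\times J$ with probability $\alpha_i\beta_j/n_3^2$.

The submatrix $\mathbf B_{I,J}=\mathbf U_I\boldsymbol\Sigma\mathbf V_J^*$ has rank $R$ almost surely. The matrix with entries $X_{ij}(s+t)$ has rank at most $\rho$. The two must therefore differ in at least $R-\rho$ positions of $I\times J$. Taking expectations,

$$\sum_{i,j,s,t:\ (i,j,s+t)\text{ wrong}}\frac{\alpha_i\beta_j}{n_3^2}\ge R-\rho .$$

A probe selects $(i,j,s,t)$ with probability $\bar\alpha_i\bar\beta_j/(S^2n_3^2)\ge\alpha_i\beta_j/(S^2n_3^2)$, and the lemma follows. $\square$

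### B.4. Proof of Lemma 4

We thin out $\mathcal E$ by repeated partial coloring, following the approach of Reis and Rothvoss to graph sparsification [25].

Let $x_i$, $z_j$ and $t_{ij}$ be the entrywise $\ell_1$ norms of $\mathcal E(i,:,:)$, $\mathcal E(:,j,:)$ and $\mathcal E(i,j,:)$. Give the index $e=(i,j,u)$ the weight $w_e=x_i+z_j+\ell t_{ij}+\sqrt\ell$. Since $\|\mathcal E\|_F^2=R/n_3$ and $\ell\le n_1+n_2$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\sum_ew_e|\mathcal E_e|&=\sum_ix_i^2+\sum_jz_j^2+\ell\sum_{i,j}t_{ij}^2+\sqrt\ell\sum_e|\mathcal E_e|\\&\le(n_2+n_1+\ell)R+\sqrt{n_1n_2R\ell}\le D.\end{aligned}$$

Call a tube of $\mathcal Y$ *crowded* if it has at least $16$ nonzero entries. Starting from $\mathcal Y=\mathcal E$, we maintain three properties:

1. $\mathcal P_T(\mathcal Y)=\mathcal E$ and $\sum_ew_e|\mathcal Y_e|\le D$.
2. The horizontal and lateral slices of $\mathcal Y$ have $\ell_1$ norms $x_i$ and $z_j$.
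3. Every crowded tube $(i,j)$ has $\ell_1$ norm $t_{ij}$.

*One step.* Suppose $\mathcal Y$ has $m\ge16D$ nonzero entries. Let $J$ be the set of those with $w_e|\mathcal Y_e|\le2D/m$. Property 1 gives $|J|\ge m/2$. For $\mathbf g\in\mathbb R^J$, let $\mathcal G(\mathbf g)$ have entries $g_e\mathcal Y_e$ on $J$ and zeros elsewhere.

On $J$ we have $\mathcal Y_e^2\le(2D/m)|\mathcal Y_e|/w_e$. Hence the sum of $\mathcal Y_e^2$ over $e\in J$ is at most $2D/m$ within any horizontal or lateral slice, and at most $2D/(m\ell)$ within a crowded tube. Within any other tube it is at most $16(2D/m)^2/\ell\le4D/(m\ell)$, because $w_e\ge\sqrt\ell$.

For standard Gaussian $\mathbf g$, the real part of a Fourier slice of $\mathcal G(\mathbf g)$ has independent centered Gaussian entries, with variances bounded by these tube sums. So does the imaginary part. By Theorem 3 and Markov's inequality, each Fourier slice has norm at most $C_1\sqrt{D/m}$ with probability at least $1/2$, for a universal $C_1$. By Theorem 4, the symmetric convex set

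$$K=\big\{\mathbf g:\ \|\mathcal G(\mathbf g)\|\le C_1\sqrt{D/m}\big\}$$

has Gaussian measure at least $2^{-n_3}\ge e^{-|J|}$.

Let $F$ be the subspace defined by the following equations:

- $\mathcal P_T(\mathcal G(\mathbf g))=0$ and $\sum_{e\in J}g_ew_e|\mathcal Y_e|=0$;
- $\sum g_e|\mathcal Y_e|=0$ over the part of $J$ in each horizontal slice, each lateral slice and each crowded tube.

Its codimension is at most

$$(n_1+n_2)R+1+n_1+n_2+m/16\le m/4\le|J|/2.$$

Take $\mathbf g$ from Theorem 5. After replacing $\mathbf g$ by $-\mathbf g$ if necessary, at least $|J|/8\ge m/16$ of its coordinates equal $-1$. Replace $\mathcal Y$ by $\mathcal Y+\mathcal G(\mathbf g)$.

The new entries on $J$ have absolute values $(1+g_e)|\mathcal Y_e|$, and no tube becomes crowded. The equations defining $F$ therefore preserve all three properties. The support now has size at most $15m/16$, and $\mathcal Y$ has moved by at most $C\sqrt{D/m}$ in spectral norm.

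*Iteration.* Repeat this step while $m>C_0D$, where $C_0\ge16$. Summing backward from the last step, the total movement is at most

$$C\,C_0^{-1/2}\sum_{h\ge0}(15/16)^{h/2},$$

which is at most $1/2$ for a sufficiently large universal $C_0$. The final tensor has at most $C_0D$ nonzero entries. $\square$

## References

[1] X. Chen, T.-X. Jiang, Y. Hu, J. Yu, M.K. Ng, Adaptive sampling with tensor leverage scores for exact low-rank third-order tensor completion, Appl. Math. Model. 138 (2025) 115744.

[2] E.J. Candès, B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009) 717–772.

[3] E.J. Candès, T. Tao, The power of convex relaxation: near-optimal matrix completion, IEEE Trans. Inf. Theory 56 (2010) 2053–2080.

[4] Y. Chen, Incoherence-optimal matrix completion, IEEE Trans. Inf. Theory 61 (2015) 2909–2923.

[5] E. Hariri, Optimal matrix completion, arXiv:2611.40571, 2026.

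[6] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou, Achieving order-optimal matrix completion via nuclear norm minimization, arXiv:2612.05894, 2026.

[7] Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward, Completing any low-rank matrix, provably, J. Mach. Learn. Res. 16 (2015) 2999–3034.

[8] A. Krishnamurthy, A. Singh, On the power of adaptivity in matrix completion and approximation, arXiv:1407.3619, 2014.

[9] M.E. Kilmer, C.D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011) 641–658.

[10] Z. Zhang, S. Aeron, Exact tensor completion using t-SVD, IEEE Trans. Signal Process. 65 (2017) 1511–1526.

[11] G.-J. Song, M.K. Ng, X. Zhang, Tensor completion by multi-rank via unitary transformation, arXiv:2012.08784, 2020.

[12] X.-Y. Liu, S. Aeron, V. Aggarwal, X. Wang, M.-Y. Wu, Adaptive sampling of RF fingerprints for fine-grained indoor localization, IEEE Trans. Mob. Comput. 15 (10) 2411–2423.

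[13] B. Su, J. You, H. Cai, L. Huang, Guaranteed sampling flexibility for low-tubal-rank tensor completion, arXiv:2406.11092, 2024.

[14] A. Wang, Z. Jin, X. Li, Coherent low-tubal-rank tensor completion, in: 4th IAPR Asian Conference on Pattern Recognition, 2017, pp. 518–523.

[15] B.L. Ho, R.E. Kalman, Effective construction of linear state-variable models from input/output functions, Regelungstechnik 14 (1966) 545–548.

[16] J.L. Massey, Shift-register synthesis and BCH decoding, IEEE Trans. Inf. Theory 15 (1969) 122–127.

[17] D. Angluin, Learning regular sets from queries and counterexamples, Inf. Comput. 75 (1987) 87–106.

[18] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz, S. Varricchio, Learning functions represented as multiplicity automata, J. ACM 47 (2000) 506–530.

[19] D.L. Donoho, P.B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906–931.

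[20] T. Kővári, V.T. Sós, P. Turán, On a problem of K. Zarankiewicz, Colloq. Math. 3 (1954) 50–57.

[21] A.S. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab. 44 (2016) 2479–2506.

[22] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014) 139–145.

[23] V. Reis, T. Rothvoss, Vector balancing in Lebesgue spaces, Random Struct. Algorithms 62 (2023); theorem numbering as in arXiv:2007.05634.

[24] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006) 225–247.

[25] V. Reis, T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, in: ACM-SIAM Symposium on Discrete Algorithms, 2020.
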